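# The exact convergence region of a relaxed projection method for split variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu proved that a damped Mann-type iteration converges strongly to the minimum-norm solution of a split variational inequality with two inverse strongly monotone operators, provided that the forward step is at most twice the smaller of their constants. We determine how far this bound can be raised when the relaxation parameter $\beta$ and the normalized Landweber step $\mu$ are constants in $(0,1)$. Let $L_1,L_2$ be the ratios of the forward step to the two constants. The conclusion holds for every consistent problem and every admissible damping sequence if and only if
$$\beta L_1<2,\qquad \mu L_2<2,\qquad L_2\le4,\qquad \frac{4-L_1}{\beta}+\frac{4-L_2}{\mu}\ge4 .$$
This region contains steps for which one of the underlying mappings need not be demicontractive. Outside it, the method fails on a convex quadratic problem in dimension at most two.

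*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

*Key words and phrases.* Split variational inequality, inverse strongly monotone operator, step size, minimum-norm solution, strong convergence.

## 1. Introduction

All Hilbert spaces below are real, and $P_K$ is the metric projection onto a nonempty closed convex set $K$. For a mapping $G$ and a number $b>0$ we write $G_b=(1-b)I+bG$. An operator $B:H\to H$ is *$\eta$-inverse strongly monotone* ($\eta$-ism), where $\eta>0$, if
$$\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2\qquad(x,y\in H).$$
We denote by $SOL(K,B)$ the set of $x\in K$ such that $\langle Bx,k-x\rangle\ge0$ for all $k\in K$.

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $f:H_1\to H_1$ be $\eta_1$-ism and $g:H_2\to H_2$ be $\eta_2$-ism. The *split variational inequality problem* of Censor, Gibali and Reich [6] asks for a point of
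$$\Omega=\{x\in SOL(C,f):Ax\in SOL(Q,g)\}.\tag{1.1}$$
We call such data an *instance* if $\Omega\neq\emptyset$. For $\lambda>0$ put
$$S=P_C(I-\lambda f),\qquad T=P_Q(I-\lambda g).$$
Then $\Omega=\operatorname{Fix}S\cap A^{-1}(\operatorname{Fix}T)$, so (1.1) is a split common fixed point problem. Consider the iteration
$$\begin{cases}y_n=x_n+\gamma A^*(T-I)Ax_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)y_n+\beta_nSy_n,\quad n\ge1.\end{cases}\tag{1.2}$$
With $\alpha_n\equiv0$ this is the weakly convergent algorithm of Moudafi [10]. Shehu [12] used sequences $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, which we call *admissible*.

Recall that $G$ is *$k$-demicontractive*, $k<1$, if $\|Gx-p\|^2\le\|x-p\|^2+k\|x-Gx\|^2$ for all $x$ and all $p\in\operatorname{Fix}G$. Suppose that $S$ and $T$ are $k_1$- and $k_2$-demicontractive and that $I-S$ and $I-T$ are demiclosed at zero. By [12, Theorem 3.1], the sequence (1.2) with admissible damping converges strongly to $P_\Omega0$ when
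$$0<\liminf\beta_n\le\limsup\beta_n<1-k_1,\qquad 0<\gamma\|A\|^2<1-k_2 .$$
Theorems 4.1, 4.2 and 4.4 of [12] apply this to (1.1), to split minimization and to split zeros. All three assume $\lambda\le2\min\{\eta_1,\eta_2\}$ and take $\beta_n$ and $\gamma\|A\|^2$ in $(0,1)$.

We ask how large $\lambda$ may be. Let $\beta_n\equiv\beta$, and put
$$L_i=\frac{\lambda}{\eta_i},\qquad \mu=\gamma\|A\|^2,\qquad \kappa(b,L)=\frac{4-L}{2b}-1,\qquad \kappa_1=\kappa(\beta,L_1),\quad\kappa_2=\kappa(\mu,L_2).$$
Relaxed forward-backward splitting is known to allow steps below four times the ism constant; see Giselsson [8], Bartz, Dao and Phan [3], and Aragón-Artacho and Torregrosa-Belén [2]. The estimate behind this makes $S$ and $T$ demicontractive with $k_i=L_i/2-1$ when $L_i<4$. Together with Shehu's theorem, it gives convergence if
$$\kappa_1>0\quad\text{and}\quad\kappa_2>0.\tag{1.3}$$
This is the largest region for (1.2) that we know how to obtain from the literature.

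The closest work beyond (1.3) concerns products of two strict pseudocontractions. In our notation, Cegielski [5, Theorem 3.6] showed that $\kappa_1+\kappa_2>0$ is the sharp condition in that class for the product to have only the common fixed points of its factors. The convergence theorems for such products in [3, 5] need a stronger inequality and, when a factor is not nonexpansive, a further relaxation of the product. The scheme (1.2) has no such relaxation.

For a single variational inequality, long forward steps occur in methods based on the regularized gap function [7, 14]. Abbas and Attouch [1, Remark 4.3] asked whether the corresponding continuous flow needs any step restriction. Our subject is the interaction of the two steps in (1.2).

We show in Theorem 3.1 that, for $\beta,\mu\in(0,1)$, the exact replacement for (1.3) is
$$\beta L_1<2,\qquad\mu L_2<2,\qquad\kappa_2\ge-1,\qquad\kappa_1+\kappa_2\ge0.\tag{1.4}$$
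Thus either half of the iteration may increase distances, provided the other half compensates. The ratio $L_1$ can be arbitrarily large, while $L_2$ cannot exceed $4$. The same region governs weak convergence of the undamped algorithm. We also show that $\kappa_1<0$ cannot be allowed for arbitrary oscillating $\beta_n$, and that neither $\kappa_i$ can be negative if the projections are replaced by general resolvents.

The convergence proof applies the monotonicity inequalities to extrapolated iterates. This device comes from the multiplier method of Zames and Falb [16], brought into the analysis of optimization algorithms by Lessard, Recht and Packard [9]. No result of that theory is needed here.

## 2. Preliminaries

We use the following standard facts (see [4]). For an ism operator $B$, the set $SOL(K,B)$ is closed and convex and equals $\operatorname{Fix}P_K(I-B)$. By Minty's lemma it consists of the $x\in K$ with $\langle Bk,k-x\rangle\ge0$ for all $k\in K$. By Opial's lemma, a sequence converges weakly to a point of a nonempty set $\Gamma$ if its distance to each point of $\Gamma$ converges and all its weak cluster points lie in $\Gamma$.

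If $G=P_K(I-B)$, the characterization of the projection gives
$$\langle y-By-Gy,\;k-Gy\rangle\le0\qquad(y\in H,\ k\in K).\tag{2.1}$$

In the next lemma, $E\ge0$ is the known estimate behind (1.3). Part (ii) will let us include the boundary of the region.

**Lemma 2.1.** *Let $B$ be $1/L$-ism and $G=P_K(I-B)$. For $y,y'\in H$ put*
$$r=(I-G)y-(I-G)y',\qquad\phi=By-By',\qquad\psi=\phi-\tfrac L2r,$$
$$E(y,y')=\langle r,y-y'\rangle-\big(1-\tfrac L4\big)\|r\|^2 .$$

(i) *$E(y,y')$ is the sum of the three nonnegative numbers*
$$\langle\phi,y-y'\rangle-\tfrac1L\|\phi\|^2,\qquad\langle r-\phi,Gy-Gy'\rangle,\qquad\tfrac1L\|\psi\|^2 .$$

(ii) *If $L>2$, then, with $E=E(y,y')$,*
$$\tfrac18L(L-2)\|r\|^2\le\tfrac L2E+\sqrt{LE}\,\|Gy-Gy'\|.$$

(iii) *If $y_j\rightharpoonup y$ and $y_j-Gy_j\to0$, then $Gy=y$.*

*Proof.* (i) The first number is nonnegative by hypothesis. The second is nonnegative by (2.1), applied at $y$ and at $y'$. To compute the sum, substitute $Gy-Gy'=y-y'-r$ and expand.

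(ii) Let $\pi$ be the second number in (i). We have $r-\phi=-(\frac L2-1)r-\psi$ and $\langle r,Gy-Gy'\rangle=E-\frac L4\|r\|^2$. Hence
$$\tfrac18L(L-2)\|r\|^2=\pi+\big(\tfrac L2-1\big)E+\langle\psi,Gy-Gy'\rangle .$$
Now use $\pi\le E$ and $\|\psi\|^2\le LE$.

(iii) Put $r_j=y_j-Gy_j$. Since $Gy_j\rightharpoonup y$, we have $y\in K$. For $k\in K$, monotonicity and (2.1) give
$$\langle Bk,k-y_j\rangle\ge\langle By_j,k-y_j\rangle\ge\langle r_j,k-Gy_j-By_j\rangle\to0 .$$
Minty's lemma now applies. □

The following variant of Xu's lemma [15] handles the damping.

**Lemma 2.2.** *Let $\Gamma\subset H$ be nonempty, closed and convex, let $x^*=P_\Gamma0$, and let $\{\alpha_n\}$ be admissible. Let $x_n\in H$ and $V_n,D_n,\rho_n\ge0$, and put $N_n=\sqrt{1+V_n}$. Suppose that for some $M$ and all large $n$,*
$$\|x_n-x^*\|\le MN_n,\qquad\rho_n^2\le M\big(D_n+N_n\sqrt{D_n}\big),\tag{2.2}$$
$$\begin{aligned}V_{n+1}\le{}&(1-2\alpha_n)V_n-D_n+2\alpha_n\langle x^*,x^*-x_n\rangle\\&+M(\alpha_n+\alpha_{n-1})\big(D_n+\rho_nN_n+\alpha_nN_n^2\big).\end{aligned}\tag{2.3}$$
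*Suppose also that $x\in\Gamma$ whenever $x_{n_j}\rightharpoonup x$ and $\rho_{n_j}\to0$ along a subsequence. Then $V_n\to0$.*

*Proof.* We first claim that for each $\varepsilon>0$ there is $M_\varepsilon$ such that, for all large $n$,
$$\langle x^*,x^*-x_n\rangle\le\varepsilon N_n^2+M_\varepsilon D_n .$$
Otherwise there are $\varepsilon>0$ and $n_1<n_2<\cdots$ with $\langle x^*,x^*-x_{n_j}\rangle>\varepsilon N_{n_j}^2+jD_{n_j}$. By (2.2), the sequences $N_{n_j}$ and $x_{n_j}$ are bounded, $D_{n_j}\to0$ and $\rho_{n_j}\to0$. A weak cluster point $x$ of $\{x_{n_j}\}$ then lies in $\Gamma$ and satisfies $\langle x^*,x^*-x\rangle\ge\varepsilon$. This contradicts $x^*=P_\Gamma0$.

By (2.2) and Young's inequality, $\rho_nN_n$ satisfies a bound of the same form. Since $\alpha_n\to0$, all the resulting multiples of $D_n$ in (2.3) are eventually absorbed by $-D_n$. Thus, for each $\varepsilon\in(0,\frac14]$ and all large $n$,
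$$V_{n+1}\le(1-2\alpha_n)V_n+\varepsilon(\alpha_n+\alpha_{n-1})(1+V_n).$$
In particular $1+V_{n+1}\le2(1+V_n)$. Setting $W_n=V_n+\varepsilon\alpha_{n-1}(1+V_n)$, we obtain
$$W_{n+1}\le W_n-2\alpha_nV_n+3\varepsilon\alpha_n(1+V_n)\le(1-\alpha_n)W_n+4\varepsilon\alpha_n .$$
As $\sum\alpha_n=\infty$, it follows that $\limsup V_n\le\limsup W_n\le4\varepsilon$. □

We also need the standard fact that linear instability survives small perturbations.

**Lemma 2.3.** *Let the real square matrix $\Lambda$ have an eigenvalue of modulus greater than one. There are a vector $x_1$ and a neighbourhood of $\Lambda$ such that the sequence $x_{n+1}=\Lambda_nx_n$ is unbounded whenever all $\Lambda_n$ lie in that neighbourhood.*

*Proof.* Write $x=x^++x^-$ according to the invariant subspaces for the eigenvalues of modulus $>1$ and $\le1$. Choose $1<s_-<s_+$ and norms on these subspaces with $|\Lambda x^+|\ge s_+|x^+|$ and $|\Lambda x^-|\le s_-|x^-|$. Put $|x|=\max\{|x^+|,|x^-|\}$ and $s=(s_++s_-)/2$. If $|\Lambda_n-\Lambda|\le(s_+-s_-)/2$ and $|x^-|\le|x^+|$, then
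$$|(\Lambda_nx)^-|\le s|x^+|\le|(\Lambda_nx)^+| .$$
Take $x_1=x_1^+\ne0$ and iterate. □

## 3. Main results

**Theorem 3.1.** *Fix $\lambda,\eta_1,\eta_2>0$ and $\beta,\mu\in(0,1)$, and put $L_i=\lambda/\eta_i$. Consider (1.2) with $\beta_n\equiv\beta$ and $\gamma=\mu/\|A\|^2$. The following statements are equivalent.*

(a) *For every instance, every admissible $\{\alpha_n\}$ and every $x_1$, the sequence $\{x_n\}$ converges strongly to $P_\Omega0$.*

(b) *For every instance and every $x_1$, the sequence $\{x_n\}$ obtained with $\alpha_n\equiv0$ converges weakly to a point of $\Omega$.*

(c) *The parameters satisfy*
$$\beta L_1<2,\qquad\mu L_2<2,\qquad L_2\le4,\qquad\frac{4-L_1}\beta+\frac{4-L_2}\mu\ge4.\tag{3.1}$$

*If (c) fails, then (a) and (b) fail on an instance with $\dim H_1,\dim H_2\le2$ in which $C$ and $Q$ are subspaces, $f$ and $g$ are gradients of convex quadratic functions, $\Omega=\{x^*\}$, $f(x^*)=0$ and $g(Ax^*)=0$.*

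Conditions (3.1) and (1.4) are the same. Their sufficiency rests on the next result, in which a relaxed projection step alternates with an averaged mapping.

**Proposition 3.2.** *Let $B:H\to H$ be $1/L$-ism, let $G=P_K(I-B)$, and let $b\in(0,1)$ satisfy $bL<2$. Let $U:H\to H$ be such that $I-U$ is $\frac{1+c}2$-ism, where*
$$c>0,\qquad c+\kappa(b,L)\ge0 .$$
*Assume that $\Gamma=\operatorname{Fix}G\cap\operatorname{Fix}U\ne\emptyset$. Let $\theta\in\{0,1\}$, and let $x_n,y_n,v_n\in H$ satisfy*
$$y_n=Ux_n-\theta\alpha_nv_n,\qquad x_{n+1}=G_by_n-(1-\theta)\alpha_nv_n,\qquad\|v_n-x_n\|\le\|x_n-Ux_n\|.\tag{3.2}$$
*If $\{\alpha_n\}$ is admissible, then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Gamma0$. If $\alpha_n\equiv0$, they converge weakly to the same point of $\Gamma$.*

*Proof.* **Step 1: normalization.** The ism hypotheses persist if $L$ is increased or $c$ is decreased. The function $\kappa(b,\cdot)$ is strictly decreasing and vanishes at $4-2b<2/b$. Increasing $L$ if necessary, we may therefore assume $-c\le\kappa(b,L)<0$, still with $bL<2$. We then decrease $c$ to $-\kappa(b,L)$. Now
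$$L=4-2b+2bc>2,\qquad\omega:=1-\tfrac{bL}2=(1-b)^2-b^2c>0.\tag{3.3}$$
Define the positive numbers
$$m=\frac c{1-b+bc},\qquad\tau=\frac{bc}{1-b},\qquad\text{so that}\qquad bm=\frac\tau{1+\tau}.$$
For any sequence of vectors or scalars write $\Delta w_n=w_n-w_{n-1}$ and $\bar w_n=w_n+m\Delta w_n$. Expansion gives
$$\langle\bar w_n,\bar w'_n\rangle=(1+m)\langle w_n,w_n'\rangle-m\langle w_{n-1},w'_{n-1}\rangle+m(1+m)\langle\Delta w_n,\Delta w'_n\rangle.\tag{3.4}$$

Fix $x^*\in\Gamma$ and put
$$e_n=x_n-Ux_n,\quad p_n=Gy_n,\quad r_n=y_n-p_n,\quad\phi_n=By_n-Bx^*,\quad\psi_n=\phi_n-\tfrac L2r_n,$$
$$t_n=br_n+e_n,\quad h_n=mt_n-(1-b)r_n,\quad u_n=b\bar r_n-h_n,\quad z_n=x_n-x^*-mt_{n-1}.$$
By (3.2),
$$x_{n+1}=x_n-t_n-\alpha_nv_n,\qquad z_{n+1}=z_n-\bar t_n-\alpha_nv_n.\tag{3.5}$$
The constants implied by $O(\cdot)$ below do not depend on $n$.

**Step 2: an identity.** Set
$$\begin{aligned}\Theta_n={}&2\Big[\langle\bar e_n,z_n\rangle-\tfrac{1+c}2\|\bar e_n\|^2\Big]+2b\Big[\langle\bar\phi_n,z_n-\bar e_n\rangle-\tfrac1L\|\bar\phi_n\|^2\Big]\\&+2b\langle\bar r_n-\bar\phi_n,\;z_n-\bar e_n-u_n\rangle .\end{aligned}$$
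Expanding, with $\bar t_n=b\bar r_n+\bar e_n$ and $h_n=b\bar r_n-u_n$, we find
$$\|z_n\|^2-\|z_n-\bar t_n\|^2=\Theta_n+\tfrac{2b}L\big\|\bar\phi_n-\tfrac L2u_n\big\|^2+\omega\|u_n\|^2+c\|\bar e_n\|^2-\|h_n\|^2.\tag{3.6}$$

We now rewrite the last three terms. The relation $h_n+m\Delta h_n=m\bar t_n-(1-b)\bar r_n$ is the same as
$$\bar r_n-u_n=m(\bar t_n-\Delta h_n).\tag{3.7}$$
Multiplying by $b$ and using $b\bar r_n=\bar t_n-\bar e_n$, we get
$$\bar t_n=(1+\tau)(bu_n+\bar e_n)-\tau\Delta h_n.\tag{3.8}$$
Since also $\bar t_n=u_n+h_n+\bar e_n$, equations (3.3) and (3.8) give
$$(1-b)(h_n+\tau\Delta h_n)=bc\,\bar e_n-\omega u_n .$$
Moreover, $\omega+b^2c=(1-b)^2$ implies
$$(1-b)^2\big(\omega\|u_n\|^2+c\|\bar e_n\|^2\big)=\|bc\,\bar e_n-\omega u_n\|^2+\omega c\|bu_n+\bar e_n\|^2 .$$
Insert these two formulas in (3.6), and expand $\|h_n+\tau\Delta h_n\|^2$ by (3.4) with $\tau$ in place of $m$. The result is
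$$\|z_n\|^2-\|z_n-\bar t_n\|^2=\Theta_n+\Sigma_n+\tau\big(\|h_n\|^2-\|h_{n-1}\|^2\big),\tag{3.9}$$
where
$$\Sigma_n=\tfrac{2b}L\big\|\bar\phi_n-\tfrac L2u_n\big\|^2+\tau(1+\tau)\|\Delta h_n\|^2+\frac{\omega c}{(1-b)^2}\|bu_n+\bar e_n\|^2 .$$

By (3.7) and (3.8), both $\bar t_n$ and $\bar\psi_n=(\bar\phi_n-\frac L2u_n)-\frac L2(\bar r_n-u_n)$ are fixed linear combinations of the three vectors in $\Sigma_n$. Hence there is $\delta>0$, independent of $n$, such that
$$\Sigma_n\ge\delta\big(\|\bar t_n\|^2+\|\bar\psi_n\|^2\big).\tag{3.10}$$

**Step 3: a Lyapunov inequality.** The following numbers are nonnegative:
$$a_n=\langle e_n,x_n-x^*\rangle-\tfrac{1+c}2\|e_n\|^2,\qquad q_n=\langle\phi_n,y_n-x^*\rangle-\tfrac1L\|\phi_n\|^2,$$
$$\sigma_n=\langle r_n-By_n,p_n-x^*\rangle,\qquad\chi_n=\langle Bx^*,p_n-x^*\rangle .$$
Apply (3.4), together with the ism inequalities for the pairs $x_n,x_{n-1}$ and $y_n,y_{n-1}$. This gives
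$$\langle\bar e_n,\bar x_n-x^*\rangle-\tfrac{1+c}2\|\bar e_n\|^2\ge\bar a_n,\qquad\langle\bar\phi_n,\bar y_n-x^*\rangle-\tfrac1L\|\bar\phi_n\|^2\ge\bar q_n.\tag{3.11}$$
Taking $y=y_{n-1}$ and $k=p_n$ in (2.1), we have $\langle r_{n-1}-By_{n-1},p_n-x^*\rangle\le\sigma_{n-1}$. Therefore
$$\langle\bar r_n-\bar\phi_n,p_n-x^*\rangle\ge\bar\sigma_n+\chi_n\ge\bar\sigma_n+\frac{\bar\chi_n}{1+m}.\tag{3.12}$$

Put
$$\varepsilon_n=\alpha_n\|v_n\|+\alpha_{n-1}\|v_{n-1}\|,\qquad\rho_n=\sum_{j=n-1}^n\big(\|e_j\|+\|r_j\|+\|\phi_j\|\big).$$
From (3.2), (3.5) and $u_n=r_n-m(br_{n-1}+e_n)$ we obtain
$$\begin{aligned}\bar x_n-x^*&=z_n+O(\varepsilon_n),\\ \bar y_n-x^*&=z_n-\bar e_n+O(\varepsilon_n),\\ p_n-x^*&=z_n-\bar e_n-u_n+O(\varepsilon_n).\end{aligned}$$
Thus (3.11) and (3.12) bound the three terms of $\Theta_n$ from below, up to an error $O(\varepsilon_n\rho_n)$. Define
$$d_n=2a_n+2b\Big(q_n+\sigma_n+\frac{\chi_n}{1+m}\Big)+\delta\big(\|t_n\|^2+\|\psi_n\|^2\big)\ge0 .$$
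Using also (3.10) and (3.4), we conclude that
$$\Theta_n+\Sigma_n\ge(1+m)d_n-md_{n-1}-O(\varepsilon_n\rho_n).$$
Finally, let
$$V_n=\|z_n\|^2+\tau\|h_{n-1}\|^2+\big(m+\tfrac12\big)d_{n-1},\qquad D_n=\tfrac12(d_n+d_{n-1}).$$
Then (3.5) and (3.9) yield
$$V_{n+1}\le V_n-D_n-2\alpha_n\langle z_n-\bar t_n,v_n\rangle+\alpha_n^2\|v_n\|^2+O(\varepsilon_n\rho_n).\tag{3.13}$$

**Step 4: convergence.** Let $N_n=\sqrt{1+V_n}$. Since $V_n$ dominates $\|z_n\|^2$ and a positive multiple of $\|t_{n-1}\|^2$,
$$\|x_n-x^*\|=O\big(\sqrt{V_n}\big).\tag{3.14}$$
The mappings $U$, $B$ and $G$ are Lipschitz, so $e_j,v_j,y_j,p_j,r_j,\phi_j$ are all $O(1+\|x_j\|)$. As $x_{n-1}=x_n+t_{n-1}+\alpha_{n-1}v_{n-1}$ and $\alpha_{n-1}\to0$, we have $x_{n-1}=O(N_n)$ for large $n$. Hence all these vectors are $O(N_n)$ for $j\in\{n-1,n\}$. In particular,
$$\rho_n=O(N_n),\qquad\varepsilon_n=O\big((\alpha_n+\alpha_{n-1})N_n\big).$$

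By Lemma 2.1(i),
$$E(y_j,x^*)=q_j+\sigma_j+\chi_j+\tfrac1L\|\psi_j\|^2=O(d_j).$$
Since $L>2$, Lemma 2.1(ii) bounds $\|r_j\|^2$. With $e_j=t_j-br_j$ and $\phi_j=\psi_j+\frac L2r_j$, this gives
$$\rho_n^2=O\big(D_n+N_n\sqrt{D_n}\big).\tag{3.15}$$
The definition of $V_n$ also shows that
$$\|x_n-x^*\|^2=V_n+O(D_n+\rho_nN_n).\tag{3.16}$$
If $x_{n_j}\rightharpoonup x$ and $\rho_{n_j}\to0$, then $y_{n_j}\rightharpoonup x$. Lemma 2.1(iii), applied to $G$ and to $U=P_H(I-(I-U))$, then gives $x\in\Gamma$.

Suppose that $\{\alpha_n\}$ is admissible, and take $x^*=P_\Gamma0$. We have $z_n-\bar t_n=x_n-x^*+O(\rho_n)$ and $v_n=x_n+O(\rho_n)$. By (3.16),
$$\langle z_n-\bar t_n,v_n\rangle=V_n+\langle x^*,x_n-x^*\rangle+O(D_n+\rho_nN_n).$$
So (3.13) implies (2.3), while (3.14) and (3.15) give (2.2). By Lemma 2.2, $V_n\to0$. Hence $x_n\to x^*$, and then $y_n\to x^*$.

Suppose instead that $\alpha_n\equiv0$, and let $x^*\in\Gamma$ be arbitrary. Now (3.13) reads $V_{n+1}\le V_n-D_n$. Thus $V_n$ converges and $D_n\to0$, so $\rho_n\to0$ by (3.15). By (3.16), $\|x_n-x^*\|$ converges. Opial's lemma and $x_n-y_n\to0$ finish the proof. □

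*Proof of Theorem 3.1, sufficiency of (c).* Replace $A$, $Q$ and $g$ by $A/\|A\|$, $Q/\|A\|$ and $g(\|A\|\,\cdot)/\|A\|$, and replace $\gamma$ by $\mu$. This leaves $\Omega$, $\eta_2$ and the iterates unchanged. So assume $\|A\|=1$ and $\gamma=\mu$. Since $\kappa_1+\kappa_2\ge0$, one of the following cases occurs.

**Case 1: $\kappa_2>0$.** Let $U=I-\mu A^*(I-T)A$. By Lemma 2.1(i), $I-T$ is $(1-L_2/4)$-ism. Hence $I-U$ is ism with constant $(1-L_2/4)/\mu=(1+\kappa_2)/2$. For $x^*\in\Omega$,
$$\langle(I-U)x,x-x^*\rangle\ge\mu(1-L_2/4)\|(I-T)Ax\|^2,$$
so $\operatorname{Fix}U=A^{-1}(\operatorname{Fix}T)$. Apply Proposition 3.2 with $G=S$, $b=\beta$, $c=\kappa_2$, $\theta=0$ and $v_n=y_n$.

**Case 2: $\kappa_1>0$.** We exchange the roles of the two steps by means of a dilation. Let $H=H_2\oplus H_1$, and define an isometry $J:H_1\to H$ by
$$Jx=\big(Ax,(I-A^*A)^{1/2}x\big).$$
Put $K=Q\times H_1$ and $B(w,w')=(\lambda g(w),0)$. Then $B$ is $1/L_2$-ism, $G=P_K(I-B)$ maps $(w,w')$ to $(Tw,w')$, and
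$$J^*G_\mu J=I+\mu A^*(T-I)A .$$
Let $U=JS_\beta J^*$. The two terms of
$$I-U=(I-JJ^*)+J(I-S_\beta)J^*\tag{3.17}$$
have orthogonal ranges. The first is $1$-ism, and the second is $\frac{1+\kappa_1}2$-ism by Lemma 2.1(i). So $I-U$ is $\frac{1+c}2$-ism with $c=\min\{1,\kappa_1\}>0$. The last two inequalities of (1.4) say exactly that $c+\kappa_2\ge0$. Also $\operatorname{Fix}G\cap\operatorname{Fix}U=J\Omega$.

Put $X_n=G_\mu Jx_n$, $Y_n=Jx_{n+1}$ and $v_n=JJ^*X_n=Jy_n$. Then
$$Y_n=UX_n-\alpha_nv_n,\qquad X_{n+1}=G_\mu Y_n,$$
and $\|v_n-X_n\|\le\|X_n-UX_n\|$ by (3.17). Proposition 3.2 applies with $b=\mu$ and $\theta=1$. Since $J$ is a linear isometry, (a) and (b) follow.

**Case 3: $\kappa_1=\kappa_2=0$.** Here $L_1=4-2\beta>2$ and $L_2=4-2\mu>2$. Let $E_S$ and $E_T$ be the functions of Lemma 2.1 for $S$ and $T$. For $x^*\in\Omega$ put
$$V_n=\|x_n-x^*\|^2,\qquad D_n=2\mu E_T(Ax_n,Ax^*)+2\beta E_S(y_n,x^*),$$
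$$\rho_n=\|(I-T)Ax_n\|+\|(I-S)y_n\| .$$
Expanding the two steps of (1.2) gives $\|S_\beta y_n-x^*\|^2\le V_n-D_n$. Lemma 2.1(ii) gives (2.2), and Lemma 2.1(iii) gives the cluster point hypothesis of Lemma 2.2 with $\Gamma=\Omega$.

Both $y_n$ and $S_\beta y_n$ equal $x_n+O(\rho_n)$, and $\rho_n=O(N_n)$. Expanding $V_{n+1}=\|S_\beta y_n-x^*-\alpha_ny_n\|^2$ therefore gives (2.3), and (a) follows on taking $x^*=P_\Omega0$. If $\alpha_n\equiv0$, then $V_{n+1}\le V_n-D_n$ for every $x^*\in\Omega$. Thus $\rho_n\to0$, and Opial's lemma gives (b). □

For the counterexamples we identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.3.** *Let $b,L>0$. For every sufficiently small real $\vartheta\ne0$ there are a line $K\subset\mathbb R^2$ through $0$ and a symmetric positive semidefinite matrix $B$ of norm $L$ such that $SOL(K,B)=\{0\}$ and $G=P_K(I-B)$ satisfies*
$$G_b1=\varrho e^{i\vartheta},\qquad\log\varrho=-\tfrac12\kappa(b,L)\vartheta^2+O(|\vartheta|^3).$$

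*Proof.* For small $\varepsilon\ne0$ let
$$K=\mathbb Re^{i\varepsilon},\qquad\nu=ie^{i\varepsilon/2},\qquad Bx=L\langle x,\nu\rangle\nu .$$
We have $\langle1,\nu\rangle=-\sin(\varepsilon/2)$ and $\langle\nu,e^{i\varepsilon}\rangle=\sin(\varepsilon/2)\ne0$. Hence $SOL(K,B)=\{0\}$ and
$$G1=\big(\cos\varepsilon+L\sin^2(\varepsilon/2)\big)e^{i\varepsilon}=1+i\varepsilon+\tfrac{L-4}4\varepsilon^2+O(|\varepsilon|^3).\tag{3.18}$$
It follows that
$$\log(G_b1)=ib\varepsilon-\tfrac12\kappa(b,L)b^2\varepsilon^2+O(|\varepsilon|^3).$$
Choose $\varepsilon=\vartheta/b+O(|\vartheta|^3)$ so that the imaginary part equals $\vartheta$. □

*Proof of Theorem 3.1, necessity of (c).* In each example $\|A\|=1$. A symmetric positive semidefinite matrix of norm at most $L$ is $1/L$-ism, so all the examples are instances.

**Case 1: $\beta L_1\ge2$.** Take $H_1=H_2=C=Q=\mathbb R$, $A=I$, $g=0$ and $\lambda f(x)=2x/\beta$. Then $x_{n+1}=-(1+\alpha_n)x_n$. For $x_1\ne0$ this diverges, with or without damping.

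**Case 2: $\mu L_2\ge2$.** With the same spaces, sets and $A$, take $f=0$ and $\lambda g(x)=2(x-1)/\mu$. Then $\Omega=\{1\}$ and $x_{n+1}=(1-\alpha_n)(2-x_n)$. So (b) fails for $x_1\ne1$.

For (a) we use alternating weights, a known device for Halpern's iteration (cf. [13]). Let $\alpha_n=1/(n+1)$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. Writing $x_n=1+(-1)^ns_n$, we have $s_{n+1}=(1-\alpha_n)s_n+(-1)^n\alpha_n$. Hence
$$|s_{n+1}-1|\le(1-\alpha_n)|s_n-1|+2^{1-n}.$$
Since $\sum\alpha_n=\infty$ and the last terms are summable, $s_n\to1$. Thus $\{x_n\}$ diverges.

**Case 3: $L_2>4$.** Let $H_1=C=\mathbb R$ and $f=0$, and let $A$ be the inclusion of $\mathbb R$ in $\mathbb C$. Take $(Q,\lambda g)=(K,B)$ from the proof of Lemma 3.3, with $L=L_2$. By (3.18),
$$x_{n+1}=(1-\alpha_n)\Lambda x_n,\qquad\Lambda=1+\tfrac14\mu(L_2-4)\varepsilon^2+O(|\varepsilon|^3).$$
For small $\varepsilon$ we have $\Lambda>1$. The iterates are then unbounded for $x_1\ne0$, with or without damping.

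**Case 4: $\kappa_1+\kappa_2<0$.** Let $H_1=H_2=\mathbb R^2$ and $A=I$. Lemma 3.3 provides $Q$ and $g$ with $T_\mu1=\varrho_2e^{i\vartheta}$. Apply it again with the angle $-\vartheta$, and rotate the resulting data through $\vartheta$. This provides $C$ and $f$ with $S_\beta e^{i\vartheta}=\varrho_1$. The real linear map $S_\beta T_\mu$ has the eigenvalue $\varrho_1\varrho_2$, and
$$\log(\varrho_1\varrho_2)=-\tfrac12(\kappa_1+\kappa_2)\vartheta^2+O(|\vartheta|^3)>0$$
for small $\vartheta$. The iteration is $x_{n+1}=(S_\beta-\alpha_nI)T_\mu x_n$. By Lemma 2.3 it has an unbounded orbit whenever $\sup\alpha_n$ is small enough. This disproves both (a) and (b). □

The last two results of this section show that the gain over (1.3) depends on two features of the method. The first is that $\beta_n$ does not oscillate.

**Proposition 3.4.** *Fix parameters as in Theorem 3.1, with $\kappa_1<0$. There are an instance in $\mathbb R^2$, a number $\beta'\in(0,\beta)$, a periodic sequence $\{\beta_n\}\subset\{\beta,\beta'\}$ and an admissible $\{\alpha_n\}$ for which (1.2) has an unbounded orbit.*

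*Proof.* By Lemma 3.3, choose $C$ and $f$ with $S_\beta1=\varrho e^{i\vartheta}$ and $\varrho>1$. Let $A=I$ and $Q=\mathbb C$. Let $\lambda g$ be multiplication by
$$\zeta=L_2\sin\varphi\,(\sin\varphi+i\cos\varphi).$$
This operator is $1/L_2$-ism, because $\operatorname{Re}\zeta=|\zeta|^2/L_2$. The map $T_\mu$ is multiplication by $1-\mu\zeta=\exp(-i\mu L_2\varphi+O(\varphi^2))$.

For large $k$ choose $\varphi=O(1/k)$ so that this number has argument $-\vartheta/k$. Its $k$th power has modulus $1+O(1/k)$. Fix $k$ so large that $T_\mu^kS_\beta$, and hence $S_\beta T_\mu^k$, has a real eigenvalue greater than one.

Put $\beta_n=\beta$ when $k$ divides $n$, and $\beta_n=\beta'$ otherwise. If $\beta'$ and $\sup\alpha_n$ are small, the product of the iteration matrices over each period is uniformly close to $S_\beta T_\mu^k$. Apply Lemma 2.3. □

The second feature is that the backward steps are projections. In the split monotone variational inclusions of Moudafi [11], they are resolvents of maximal monotone operators.

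**Proposition 3.5.** *Fix parameters as in Theorem 3.1, with $\kappa_1<0$ or $\kappa_2<0$. If $P_C$ and $P_Q$ may be replaced by resolvents of maximal monotone operators, there is a consistent problem in $\mathbb R^2$ on which (1.2), with $\beta_n\equiv\beta$, is unbounded for every admissible $\{\alpha_n\}$ and every $x_1\ne0$.*

*Proof.* Let $(b,L)$ be one of $(\beta,L_1)$ and $(\mu,L_2)$ with $\kappa(b,L)<0$. Take $K,B,G$ from Lemma 3.3 with $\varrho>1$. Regard $\phi=B1$ and $p=G1\ne0$ as complex numbers.

Since $\operatorname{Re}\phi=|\phi|^2/L$, multiplication by $\phi$ is $1/L$-ism. Since $1-\phi-p$ is orthogonal to $p$, the number $\xi=(1-\phi-p)/p$ is purely imaginary, so multiplication by $\xi$ is maximal monotone. The forward-backward map of these two operators is multiplication by $(1+\xi)^{-1}(1-\phi)=p$. Its relaxation by $b$ is multiplication by $w=\varrho e^{i\vartheta}$.

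Use this map on the chosen side, the identity on the other side, and $A=I$. Then $x_{n+1}=(w-\alpha_n)x_n$ or $x_{n+1}=(1-\alpha_n)wx_n$. In both cases the factors are nonzero and their moduli tend to $\varrho>1$. □

## 4. Applications

In this section $\beta_n\equiv\beta$, the numbers $\beta$ and $\mu=\gamma\|A\|^2$ lie in $(0,1)$, and the damping is admissible.

### 4.1. Split variational inequalities

Theorem 4.1 of [12] is stated in terms of one ism constant for both operators. Putting $L_1=L_2$ in (3.1) gives its optimal form for constant relaxation.

**Corollary 4.1.** *Let $\eta_1=\eta_2=\eta$ and $\lambda>0$. Statement (a) of Theorem 3.1 holds if and only if*
$$\lambda<\frac{2\eta}{\max\{\beta,\mu\}}\qquad\text{and}\qquad\lambda\le4\eta\Big(1-\frac{\beta\mu}{\beta+\mu}\Big).$$

For example, let $\beta=\frac12$ and $\mu=\frac1{10}$. The range in [12] is $\lambda\le2\eta$, condition (1.3) gives $\lambda<3\eta$, and the exact range is $\lambda\le\frac{11}3\eta$.

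When the constants differ, the two variational inequalities behave differently.

**Corollary 4.2.** *Given $L_1,L_2>0$, there exist $\beta,\mu\in(0,1)$ for which statement (a) of Theorem 3.1 holds if and only if either $L_2<4$, or $L_2=4$ and $L_1<4$.*

*Proof.* If $L_2<4$, choose $\beta<\min\{1,2/L_1\}$ and then $\mu$ small. If $L_2=4$, the last inequality of (3.1) reads $4-L_1\ge4\beta$, so (3.1) can be met exactly when $L_1<4$. The case $L_2>4$ is excluded by (3.1). □

For $L_1>4$, the last inequality of (3.1) bounds $\beta$ from *below*. For instance, if $L_1=6$, $L_2=2$ and $\mu=\frac1{10}$, then (a) holds exactly when $\frac18\le\beta<\frac13$. Reducing the relaxation parameter can therefore destroy convergence.

### 4.2. Split convex minimization

Let $f=\nabla\Phi$ and $g=\nabla\Psi$, where $\Phi$ and $\Psi$ are convex and Fréchet differentiable. Then $\Omega$ consists of the minimizers $x$ of $\Phi$ over $C$ for which $Ax$ minimizes $\Psi$ over $Q$. This is the problem treated in [12, Theorem 4.2]. The counterexamples of Theorem 3.1 belong to this class, so the gradient structure does not enlarge the region.

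**Corollary 4.3.** *The iteration (1.2) converges strongly to $P_\Omega0$ for all consistent split minimization problems with $\eta_1$-ism and $\eta_2$-ism gradients, all admissible $\{\alpha_n\}$ and all $x_1$ if and only if (3.1) holds.*

### 4.3. Split zeros

Suppose, as in [12, Theorem 4.4], that $f$ has a zero $z\in C$ and $g$ has a zero in $Q$. For $x\in SOL(C,f)$,
$$\eta_1\|f(x)\|^2\le\langle f(x),x-z\rangle\le0,$$
and the same argument applies to $g$. Hence, as observed in [6],
$$\Omega=\{x\in C:\ Ax\in Q,\ f(x)=0,\ g(Ax)=0\}.$$
The counterexamples of Theorem 3.1 belong to this class too.

**Corollary 4.4.** *The iteration (1.2) converges strongly to $P_\Omega0$ for all instances in which $f$ has a zero in $C$ and $g$ has a zero in $Q$, all admissible $\{\alpha_n\}$ and all $x_1$ if and only if (3.1) holds.*

**Remark 4.5.** We close with some comparisons and limitations.

1. For $L>4$, formula (3.18) gives $\langle1-G1,1\rangle<0$ for small $\varepsilon$, although $G0=0$. Such a mapping is not demicontractive for any $k<1$. So the part of (3.1) with $L_1>4$ includes mappings outside the classes treated in [5, 10, 12].

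2. Let $2<L_1<4$. For variable $\beta_n$, Theorem 3.1 of [12] requires $\limsup\beta_n<2-L_1/2$. By Proposition 3.4 this constant cannot be increased, even for mappings of the form $P_C(I-\lambda f)$. If the number $\beta$ in that proposition satisfies (3.1), then so does $\beta'$. Switching between two values can thus cause divergence although each value alone guarantees convergence.

3. By Proposition 3.5, Theorem 3.1 cannot be proved from firm nonexpansiveness of the projections alone. The additional property of projections enters in (3.12).

4. The characterization is a worst-case statement over all instances, and a particular instance may allow larger parameters. We have not determined the region for $\beta\ge1$ or $\mu\ge1$, values that the three applications in [12] also exclude.

## References

[1] B. Abbas and H. Attouch, *Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator*, Optimization **64** (2015), 2223–2252; arXiv:1403.6312.

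[2] F. J. Aragón-Artacho and D. Torregrosa-Belén, *A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes*, Set-Valued Var. Anal. **30** (2022), 1011–1029.

[3] S. Bartz, M. N. Dao and H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim. **82** (2022), 351–373.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] A. Cegielski, *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337 (2023).

[6] Y. Censor, A. Gibali and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms **59** (2012), 301–323.

[7] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Programming **53** (1992), 99–110.

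[8] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim. **31** (2021), 2199–2226.

[9] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[10] A. Moudafi, *The split common fixed-point problem for demicontractive mappings*, Inverse Problems **26** (2010), 055007.

[11] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl. **150** (2011), 275–283.

[12] Y. Shehu, *New convergence theorems for split common fixed point problems in Hilbert spaces*, J. Nonlinear Convex Anal. **16** (2015), 167–181.

[13] T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math. **92** (2009), 602–613.

[14] Y. S. Xia, *Further results on global convergence and stability of globally projected dynamical systems*, J. Optim. Theory Appl. **122** (2004), 627–649.

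[15] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.

[16] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.
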